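# The Iterated Covariate Shift Game: Entropy, Global Convergence, and the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary that moves covariates toward high loss can either teach a learner or trap it. Liang (2024) exhibited both effects for one round of play with linear models, and left repeated play and nonlinear models open. We address the two questions together. A kernel learner on the sphere runs gradient descent while the adversary simultaneously runs Wasserstein gradient ascent, without regularization and with an arbitrary ratio of small step sizes. The outcome is governed by the conditional Bayes risk $h(x)$. (1) If $h$ is constant, both players converge globally and the learner recovers the Bayes optimal model on the whole sphere. (2) For generic $h$ and a rich kernel, the Bayes optimal model is recovered only from a meager set of initializations, although the learner still converges to a minimax solution. (3) In logistic classification, the curse spares the decision rule. The learner finds the Bayes classifier in the linear model, and does so for every analytic kernel if an arbitrarily small fraction of the covariates is ever restarted. The main tool is a Lyapunov function that couples the entropy of the adversary to a Dirichlet energy of the learner.

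## 1 Introduction

Training on the inputs where a model performs worst is a common route to robustness (Madry et al., 2018; Sinha et al., 2018). When the conditional law $P(Y|X)$ is fixed and only the covariates move, the Bayes optimal model is an equilibrium of the resulting game. It is less clear that play leads there. The adversary may herd the data into a set too small to identify the model, and the two players may chase each other forever.

Liang (2024) analyzed one round of this game for linear models. Against a frozen learner, the covariates align with the most informative direction in regression, a *blessing*. In logistic classification they align with a direction on which the labels are coin flips, a *curse*. That paper closes by asking what happens when both players keep updating, how their step sizes trade off, and what survives for nonlinear models. This sets our goal:

> *Determine what a nonlinear learner learns in the long run when it and the covariate distribution move simultaneously, and identify the property of the problem that separates blessing from curse.*

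That property is whether the irreducible loss depends on $x$. If it does not, the game converges globally to the Bayes optimal model at every step-size ratio (Theorem 1). If it does, the learner receives only finite total information in certain directions, and an arbitrarily small generic heteroscedasticity brings the curse to regression (Theorem 2). A cursed learner can nevertheless solve the minimax problem (Theorem 3), which in binary classification is enough to classify optimally (Theorem 4). The blessing persists with finite samples (Theorem 5).

### 1.1 Background and Literature Review

**Descent–ascent over distributions.** Conger et al. (2024) prove exponential convergence of coupled Wasserstein flows under strong displacement convexity–concavity. Cheng et al. (2025) find stationary points of a transport-penalized game using two time scales and conditions such as the Polyak–Łojasiewicz inequality. García Trillos and García Trillos (2023) obtain approximate equilibria from dynamics that also reweight mass. Seo et al. (2026) and An and Wang (2026) study local stability. Our game has no penalty, diffusion, or reweighting, and its payoff is not concave in the covariate.

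**Entropy and Wasserstein flows.** Lin and Rigollet (2026) use entropy to prove convergence of gradient flows of interaction energies whose kernel is diagonalized by the Laplacian. We use the same spectral compatibility for a two-player system, which is not a gradient flow. Our Lemma 9 adapts the level-set argument of Chizat and Bach (2018).

**Noise-seeking adversaries.** It is well known that maximizing the loss favors noisy inputs, and subtracting the irreducible loss is an established remedy (Agarwal and Zhang, 2022; Mindermann et al., 2022). We establish the long-run consequences of both choices under gradient play. Convergence to a multiple of the true parameter, as in Theorem 4, has a precedent in adaptive control (Becker et al., 1985).

### 1.2 Problem Setup

Let $X\subset\mathbb R^d$, $d\ge2$, be the unit sphere, with uniform probability measure $\omega$. The symbols $\nabla,\nabla^2,\Delta,\mathrm{Exp}$ refer to the sphere. Write $\mathrm{Ent}(\mu)=\mathrm{KL}(\mu\,\|\,\omega)\ge0$.

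**Models.** Let $k(x,x')=\kappa(\langle x,x'\rangle)$ be positive semidefinite, with $\kappa$ real analytic near $[-1,1]$. Examples are the linear, polynomial and Gaussian kernels, and the neural tangent kernel (Jacot et al., 2018) of a fully connected erf network of any depth. Let $(\mathcal H,\|\cdot\|)$ be the reproducing kernel Hilbert space, and $k_x=k(x,\cdot)$.

We have $k=\sum_j\kappa_j\,\phi_j\otimes\phi_j$, where $\kappa_j>0$ and the $\phi_j$ are orthonormal spherical harmonics with $-\Delta\phi_j=\nu_j\phi_j$. For $g=\sum_j g_j\phi_j$, define
$$
\|g\|^2=\sum_j\frac{g_j^2}{\kappa_j},\qquad \mathcal E(g,g')=\sum_j\frac{\nu_jg_jg_j'}{\kappa_j},\qquad \mathcal E(g)=\mathcal E(g,g).
$$
The Hilbert space $\mathcal H_1$, with squared norm $\|g\|^2+\mathcal E(g)$, consists of the functions with one more derivative in $\mathcal H$.

**Game and equilibria.** Fix a conditional law $\pi^\star_x$ and a loss $\ell$, and put $u(z,x)=\int\ell(z,y)\,d\pi_x^\star(y)$. We assume that $u$ is smooth, that $\partial_z^2u>0$, and that the Bayes optimal model $f^\star(x)=\arg\min_zu(z,x)$ exists and belongs to $\mathcal H$. Define
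$$
U_f(x)=u(f(x),x),\qquad \mathcal U(f,\mu)=\int U_f\,d\mu,\qquad h=U_{f^\star}.
$$
The function $h$ is the *conditional Bayes risk*. For square loss, $h(x)=\mathrm{Var}(y|x)$. For logistic classification, with $\sigma$ the sigmoid,
$$
u(z,x)=\log(1+e^z)-\sigma(f^\star(x))z,
$$
and $h$ is the entropy of the label.

The game has value $\min_f\max_\mu\mathcal U=\max h$. We call $f$ *minimax* if $\mathrm{gap}(f):=\max U_f-\max h$ vanishes.

**Adversarial dynamics.** With $S_f(x)=\mathrm{Exp}_x(\gamma\nabla U_f(x))$, the players update simultaneously:
$$
f_{t+1}=f_t-\eta\int\partial_zu(f_t(x),x)\,k_x\,d\mu_t(x),\qquad \mu_{t+1}=(S_{f_t})_\#\mu_t. \tag{1}
$$
Where stated, we allow *rare restarts*, replacing the second update by
$$
\mu_{t+1}=(1-\varepsilon_t)(S_{f_t})_\#\mu_t+\varepsilon_t\omega,\qquad\varepsilon_t=\varepsilon(t+1)^{-5/4},\quad 0<\varepsilon\le1. \tag{2}
$$
The total mass ever restarted is at most $5\varepsilon$.

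Fix $B>0$ with $B\ge\|f_0-f^\star\|$. Positive constants $c,C,c_0,C_1$ depend only on $d,k,u,B$. Throughout, $0<\eta,\gamma\le c_0$ for a sufficiently small $c_0\le1$. The ratio $\gamma/\eta$ is unrestricted.

## 2 Main Results

### 2.1 Iterated Covariate Shifts: Blessings and Curses

Write $r_t=f_t-f^\star$.

**Theorem 1 (Constant Bayes risk: global convergence).** *Suppose $h$ is constant, $r_0\in\mathcal H_1$, and $\mathrm{Ent}(\mu_0)<\infty$. Put*
$$
K=\mathrm{Ent}(\mu_0)+\frac\gamma\eta\Big(\tfrac12\mathcal E(r_0)+C_1\|r_0\|^2\Big).
$$
*Then the dynamics (1) satisfy, for all $T$,*
$$
\mathrm{Ent}(\mu_T)+\frac{\gamma}{2\eta}\mathcal E(r_T)+c\gamma\sum_{t<T}\int\big(r_t^2+|\nabla r_t|^2\big)d\mu_t\le K. \tag{3}
$$
*Moreover, $\|f_t-f^\star\|\to0$, and $\mu_t$ converges in the Wasserstein distance $W_1$ to a measure $\mu_\infty$ with $\mathrm{Ent}(\mu_\infty)\le K$. There are $C',\vartheta>0$, depending also on $K$, such that*
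$$
\frac1T\sum_{t<T}\|f_t-f^\star\|_\infty\le C'(\eta T)^{-\vartheta/2}.
$$
*If $\mathcal H$ is finite-dimensional, $\|f_t-f^\star\|$ decays exponentially.*

**Remark.** The limit $(f^\star,\mu_\infty)$ is a Nash equilibrium. The adversary has no budget and may be far faster than the learner, yet it cannot starve the learner of information. The initial data may lie in an arbitrarily small cap. Some spread is necessary, because $(f_0,\mu_0)$ is a fixed point whenever $r_0$ vanishes on the support of $\mu_0$.

Replacing $u$ by $u-h$ leaves the learner's update unchanged. The theorem therefore covers every loss in our class, including the logistic loss, if the adversary ascends the excess risk.

**Remark.** For the linear kernel, $r_t^2+|\nabla r_t|^2\equiv\|r_t\|^2$. Since $\|r_t\|$ is nonincreasing (Lemma 6), (3) gives $\|r_T\|^2\le CK/(\gamma T)$. If $\mu_0$ is uniform on $\{|x_1|\le\delta\}$, any fixed accuracy is thus reached in $O(\log(1/\delta))$ rounds. Without the adversary, Lemma 6 shows that the coefficient of $x_1$ moves by at most $C\delta\sqrt{\eta T}$, so correcting it takes $\Omega(\delta^{-2})$ rounds. Here the adversary gives an exponential speed-up.

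For nonconstant $h$, we need the model to be rich enough to vary away from the critical set of $h$.

**Assumption 1 (Richness).** There is a function $p\not\equiv0$ with $|p|\le|\nabla h|$ such that $pq\in\mathcal H$ for every polynomial $q$.

**Remark.** Suppose $\mathcal H$ contains all polynomials, as it does for the Gaussian kernel. The assumption then holds whenever $h$ is Morse, meaning that its critical points $\zeta_i$ are nondegenerate: take $p=c\prod_i(1-\langle x,\zeta_i\rangle)$. Morse functions are open and dense among smooth functions. The assumption also holds in logistic classification with any nonconstant polynomial $f^\star$. There $\nabla h=-\sigma'(f^\star)f^\star\nabla f^\star$, and we take $p=cf^\star|\nabla f^\star|^2$.

**Theorem 2 (Varying Bayes risk: incomplete learning).** *For any $h$ and $\mu_0$, with or without restarts,*
$$
\eta\sum_{t\ge0}\int|\nabla h|^2d\mu_t\le C(1+\eta/\gamma). \tag{4}
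$$
*If $\omega(\nabla h=0)=0$, then $\mathrm{Ent}(\mu_t)\to\infty$. Under Assumption 1, the following also hold.*

*(a) There is a meager linear subspace $\mathcal N\subset\mathcal H_1$, independent of $\mu_0$ and of the step sizes, such that*
$$
r_0\in\mathcal H_1\setminus\mathcal N\quad\Longrightarrow\quad\inf_t\|f_t-f^\star\|_\infty>0.
$$

*(b) For each $\delta>0$ there is an initialization with $\|r_0\|=B$ and $\sup_t\|f_t-f_0\|\le\delta$.*

**Remark.** The critical set of a nonconstant analytic function is null. For analytic $h$ and initial conditions as in Theorem 1, the entropy of the covariates therefore stays bounded *if and only if* $h$ is constant. No choice of step-size ratio changes this alternative.

### 2.2 Impact on the Learner: Equilibria and Decisions

The game can have minimax solutions other than $f^\star$. We next show that a cursed learner finds one.

**Theorem 3 (Convergence to minimax solutions).**

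*(a) Consider (1) with $\mu_0$ of full support. If $f_t$ converges uniformly, its limit is minimax. If $h$ is Morse, then $f_t$ does converge, in the norm of $\mathcal H$.*

*(b) With restarts (2), let $h$ and $\mu_0$ be arbitrary. For every $\delta>0$, we have $\mathrm{gap}(f_t)<\delta$ in all but $O(T^{5/6})$ of the first $T$ rounds.*

Implied constants here and in the next theorem may depend on everything except $T$.

**Theorem 4 (Classification: the Bayes classifier is learned).** *Consider logistic classification, with $f^\star$ taking both signs.*

*(a) Use restarts (2), and suppose $\|f_0-f^\star\|\le\|f^\star\|$. For every $\delta>0$,*
$$
\omega\{x:f_t(x)f^\star(x)\le0\}<\delta
$$
*in all but $O(T^{5/6})$ of the first $T$ rounds.*

*(b) Use (1) without restarts and the linear kernel, so that $f_t=\langle\theta_t,\cdot\rangle$ and $f^\star=\langle\theta^\star,\cdot\rangle$. For every $\theta_0$ and every $\mu_0\ll\omega$,*
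$$
\theta_t\to\lambda\theta^\star\quad\text{for some }\lambda\in[0,2].
$$
*If $|\theta_0-\theta^\star|\le|\theta^\star|$, then $0<\lambda<2$. The case $\lambda\ne1$ occurs for every pair of step sizes.*

**Remark.** The condition on the initialization covers $f_0=0$. It also covers the minimum-norm best response used by Liang (2024), which is an orthogonal projection of $\theta^\star$. The curse direction of that paper is the normalized component of $\theta_0$ orthogonal to $\theta^\star$. Data along it say nothing about the length of $\theta^\star$, but they expose exactly the error in the decision boundary. Under repeated play, the boundary is corrected while the predicted probabilities can stay wrong. By Theorems 2 and 4(a), this is also the generic outcome for the Gaussian kernel with polynomial log-odds and rare restarts.

**Theorem 5 (Finite samples: the blessing persists).** *Assume the hypotheses of Theorem 1.*

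*(a) Let $f_t^{(n)}$ be the learner when $\mu_0$ is replaced by the empirical measure of $n$ independent draws from it. Then $\lim_{n}\lim_{t}\|f^{(n)}_t-f^\star\|=0$ almost surely.*

*(b) Let the learner instead draw one pair $x\sim\mu_t$, $y\sim\pi_x^\star$ per round and set $f_{t+1}=f_t-\eta_t\,\partial_z\ell(f_t(x),y)k_x$. Suppose $\partial_z\ell(z,y)$ has conditional mean $\partial_zu(z,x)$ and a conditional second moment locally bounded in $(z,x)$. Let $\eta_t,\gamma_t\le c_0$ have any constant ratio, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $\|f_t-f^\star\|\to0$ with probability at least*
$$
1-B^{-2}\Big(\|r_0\|^2+C\sum_t\eta_t^2\Big),
$$
*where $C$ also depends on the second moment.*

Taking $B$ large and then the steps small brings this probability arbitrarily close to one.

### 2.3 Intuition of the Proof

Consider continuous time and $U_f=\frac12r^2+\text{const}$. Each particle follows $\dot x=\gamma r\nabla r$, and the learner follows $\dot r=-\eta\int r(x)k_x\,d\mu$. The learner always has finite cumulative error on the data it is shown. The difficulty is that these data may collapse onto the zero set of a nonzero residual.

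Collapse is measured by entropy, which obeys
$$
\frac d{dt}\mathrm{Ent}(\mu)=-\gamma\int|\nabla r|^2d\mu-\gamma\int r\Delta r\,d\mu.
$$
The last term has no sign, and the learner's error bound does not control its time integral. However, the kernel commutes with the Laplacian, and so
$$
\frac d{dt}\tfrac12\mathcal E(r)=\eta\int r\Delta r\,d\mu.
$$
The two terms cancel in $\mathrm{Ent}(\mu)+\frac\gamma{2\eta}\mathcal E(r)$, whatever the ratio $\gamma/\eta$. Any concentration of the covariates is thus paid for from the finite energy of the residual. The data keep a definite volume, and analyticity carries accuracy from there to the whole sphere.

When $h$ varies, the particles follow gradient ascent on $h$ up to a square-summable perturbation. This forces the collapse and gives Theorem 2. On the other hand, a region where the loss persistently exceeds $\max h$ would retain its mass, and the learner would accumulate infinite error there. This gives Theorem 3. In classification $\max h=\log2$, and a prediction of the wrong sign loses more than $\log 2$.

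## 3 Discussion and Future Work

In the iterated game, the conditional Bayes risk separates blessing from curse, and the relative speed of the players does not. Three questions remain open.

**Removing restarts.** For nonlinear classification under (1), we prove that a limit must be minimax, but not that a limit exists. The entropy cancellation does not transfer to a curved decision boundary, whose Laplacian need not commute with the restricted kernel.

**Singular designs.** We constrain covariates to the sphere during play, and Theorem 1 needs a density. It covers thin neighborhoods of a subspace, at logarithmic cost in $K$, but not data lying exactly in one.

**Feature learning.** Our models are nonlinear in $x$ and linear in their parameters. Networks outside the kernel regime would need a replacement for the energy $\mathcal E$.

## Appendix A. Proofs

Let $\mathcal B=\{f:\|f-f^\star\|\le B\}$. By Lemma 6 below, all iterates lie in $\mathcal B$. Smoothness of $k$ gives $\|g\|_{C^3}\le C\|g\|$. Hence $\mathcal B$ is compact in $C^2$, and on $\mathcal B$ uniform convergence, $C^2$ convergence and weak convergence in $\mathcal H$ coincide. The embedding $\mathcal H_1\subset\mathcal H$ is compact, because only finitely many $\nu_j$ lie below any given level.

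Put $\Phi(z,x)=u(f^\star(x)+z,x)-h(x)$. For $f\in\mathcal B$, write
$$
r=f-f^\star,\qquad D=U_f-h=\Phi(r,\cdot),\qquad\rho=\partial_z\Phi(r,\cdot).
$$
Both $\Phi$ and $\partial_z\Phi$ vanish identically at $z=0$, and $\partial_z^2\Phi\ge c$ on the relevant compact set. Taylor's theorem and the chain rule therefore give
$$
\rho r\ge cr^2,\qquad|\rho|\le C|r|,\qquad D\le Cr^2,\qquad|\nabla D|\le C|r|(|r|+|\nabla r|), \tag{5}
$$
$$
\nabla^2D=\partial_z^2\Phi\;\nabla r\otimes\nabla r+\rho\,\nabla^2r+O\big(|r||\nabla r|+r^2\big). \tag{6}
$$
In particular, $|\nabla D|\le C|r|$. A subscript $t$ refers to $f=f_t$. We set
$$
L_t=\int r_t^2\,d\mu_t,\qquad G_t=\int|\nabla r_t|^2d\mu_t,\qquad I_t=\int|\nabla h|^2d\mu_t.
$$

### A.1 Proofs in Section 2.1

**Proof of Theorem 1.** Since $h$ is constant, $\nabla U_t=\nabla D_t$. Equations (5)–(6) and Young's inequality give
$$
\Delta U_t\ge\rho_t\Delta r_t+c|\nabla r_t|^2-Cr_t^2,\qquad|\nabla U_t|^2+|\nabla^2U_t|^2\le C\big(r_t^2+|\nabla r_t|^2\big).
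$$
By Lemma 7, $S_{f_t}$ is a diffeomorphism with Jacobian $J_t$, so $\mathrm{Ent}(\mu_{t+1})=\mathrm{Ent}(\mu_t)-\int\log J_t\,d\mu_t$. For $\gamma\le c_0$, the error term in (12) is absorbed, and
$$
\mathrm{Ent}(\mu_{t+1})-\mathrm{Ent}(\mu_t)\le-\gamma\int\rho_t\Delta r_t\,d\mu_t-c\gamma G_t+C\gamma L_t. \tag{7}
$$

For $g\in\mathcal H_1$, the harmonic expansion converges in $\mathcal H$, and hence in $C^2$. Thus
$$
\mathcal E(g,k_x)=\sum_j\nu_jg_j\phi_j(x)=-\Delta g(x).
$$
Lemma 6 shows that $r_t\in\mathcal H_1$ for all $t$. Expanding the quadratic form gives
$$
\tfrac12\mathcal E(r_{t+1})-\tfrac12\mathcal E(r_t)\le\eta\int\rho_t\Delta r_t\,d\mu_t+C\eta^2L_t. \tag{8}
$$

Define
$$
\mathcal L_t=\mathrm{Ent}(\mu_t)+\frac\gamma\eta\Big(\tfrac12\mathcal E(r_t)+C_1\|r_t\|^2\Big).
$$
Add $\gamma/\eta$ times (8) and $C_1\gamma/\eta$ times (10) to (7). The Laplacian terms cancel. For $C_1$ large enough,
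$$
\mathcal L_{t+1}\le\mathcal L_t-c\gamma(L_t+G_t).
$$
Summing proves (3).

By (5), $W_1(\mu_t,\mu_{t+1})\le\gamma\int|\nabla D_t|\,d\mu_t\le C\gamma(L_t+G_t)$, which is summable. Thus $\mu_t$ converges, and $\mathrm{Ent}(\mu_\infty)\le K$ by lower semicontinuity.

Since $\mathrm{Ent}(\mu_t)\le K$, Lemma 8 gives $\|r_t\|_\infty\le C'L_t^{\vartheta/2}\to0$. The stated rate follows from Jensen's inequality and $\eta\sum L_t\le C$. By (3), $(r_t)$ is bounded in $\mathcal H_1$, hence precompact in $\mathcal H$. Its only possible limit point is $0$, so $\|r_t\|\to0$.

In finite dimension, $\|g\|\le C\|g\|_\infty$. Lemma 8 then gives $L_t\ge c'\|r_t\|^2$ for some $c'>0$, and (10) gives exponential decay. ∎

**Proof of Theorem 2.** Apply (11) with $f=f^\star$ and $g=f_t$, and use $|\nabla D_t|\le C|r_t|$. With $\varepsilon_t=0$ when there are no restarts,
$$
\int h\,d\mu_{t+1}-\int h\,d\mu_t\ge\frac\gamma2(I_t-CL_t)-C\varepsilon_t.
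$$
Since $h$ is bounded, $\sum\varepsilon_t\le5$ and $\eta\sum L_t\le C$, summation proves (4).

In particular, $\mu_t(|\nabla h|\le\delta)\to1$ for every $\delta>0$. If the critical set is null, then $\omega(|\nabla h|\le\delta)\to0$ as $\delta\to0$, and (13) forces $\mathrm{Ent}(\mu_t)\to\infty$.

For $g\in\mathcal H$ with $|g|\le|\nabla h|$, the reproducing property and Cauchy–Schwarz give
$$
|\langle r_T-r_0,g\rangle_{\mathcal H}|\le C\eta\sum_t\sqrt{L_tI_t}\le C\sqrt{1+\eta/\gamma}\qquad\text{for all }T. \tag{9}
$$
Under Assumption 1, pick $x^\circ$ with $p(x^\circ)\neq0$ and a unit vector $v\perp x^\circ$. For odd $m$, let $q_m$ be the Chebyshev polynomial of degree $m$, and set $g_m(x)=p(x)q_m(\langle v,x\rangle)\in\mathcal H$. We have $|q_m|\le1$ on $[-1,1]$, $q_m(0)=0$ and $|q_m'(0)|=m$. Therefore
$$
|g_m|\le|\nabla h|,\qquad|\nabla g_m(x^\circ)|=m|p(x^\circ)|\to\infty.
$$

(a) Define the linear subspace
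$$
\mathcal N=\Big\{r\in\mathcal H_1:\sup_m|\langle r,g_m\rangle_{\mathcal H}|<\infty\Big\}.
$$
The functional $\langle\cdot,g\rangle_{\mathcal H}$ on $\mathcal H_1$ has squared norm $\sum_jg_j^2/(\kappa_j(1+\nu_j))$. This is the squared norm of $g$ for the smooth kernel $(1-\Delta_x)k$, so it is at least $c\|g\|_{C^1}^2$. The functionals defined by the $g_m$ are therefore unbounded in norm. By the Banach–Steinhaus theorem, $\mathcal N$ is meager.

If $\inf_t\|r_t\|_\infty=0$, then $r_t\to0$ weakly along some sequence of times. Passing to the limit in (9) shows that $r_0\in\mathcal N$.

(b) Take $r_0=Bg_m/\|g_m\|$. Since $\|r_t\|\le\|r_0\|$, (9) gives
$$
\|r_t-r_0\|^2\le2|\langle r_t-r_0,r_0\rangle_{\mathcal H}|\le C\sqrt{1+\eta/\gamma}\,/\,\|g_m\|.
$$
The right side tends to zero as $m\to\infty$. ∎

### A.2 Technical Lemmas

**Lemma 6 (Learner's step).** *For any sequence of probability measures $\mu_t$, the learner's update in (1) satisfies*
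$$
\|r_{t+1}\|^2\le\|r_t\|^2-c\eta L_t \tag{10}
$$
*and $\|r_{t+1}-r_t\|^2+\mathcal E(r_{t+1}-r_t)\le C\eta^2L_t$. In particular, $f_t\in\mathcal B$, $\eta\sum_tL_t\le C$, and $\|r_{t+1}-r_t\|\to0$.*

*Proof.* Suppose inductively that $f_t\in\mathcal B$. Smoothness of $k$ gives $\|k_x\|^2+\mathcal E(k_x)\le C$. Together with $|\rho_t|\le C|r_t|$, this bounds the increment. Next,
$$
\langle r_t,r_{t+1}-r_t\rangle_{\mathcal H}=-\eta\int\rho_tr_t\,d\mu_t\le-c\eta L_t.
$$
Expanding $\|r_{t+1}\|^2$ proves (10) for $\eta\le c_0$. ∎

**Lemma 7 (Adversary's step).** *For $f,g\in\mathcal B$, the map $S_g$ is a diffeomorphism. With $J_g$ its Jacobian, the following hold pointwise:*
$$
U_f\circ S_g\ge U_f+\frac\gamma2\big(|\nabla U_f|^2-|\nabla U_g-\nabla U_f|^2\big), \tag{11}
$$
$$
|\log J_g-\gamma\Delta U_g|\le C\gamma^2\big(|\nabla U_g|^2+|\nabla^2U_g|^2\big). \tag{12}
$$

*Proof.* The map $S_g$ is within $C\gamma$ of the identity in $C^1$, so it is a diffeomorphism for small $\gamma$. Choose $c_0$ so that also $\gamma|\nabla^2U_f|\le1$. Taylor's theorem along a geodesic gives
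$$
U_f\circ S_g\ge U_f+\gamma\langle\nabla U_f,\nabla U_g\rangle-\frac\gamma2|\nabla U_g|^2,
$$
which is (11).

For a vector field $v$, the Jacobian of $x\mapsto\mathrm{Exp}_x(v(x))$ is a smooth function of $(x,v(x),\nabla v(x))$. At $(x,0,0)$ it equals $1$, and its linear part in $(v,\nabla v)$ is $\mathrm{div}\,v$. A second-order expansion of its logarithm, uniform over the compact sphere, gives (12). ∎

**Lemma 8 (Extrapolation from bounded entropy).** *For each $K$ there are $C'>0$ and $\vartheta\in(0,1]$ such that, for all $g\in\mathcal H$ and all $\mu$ with $\mathrm{Ent}(\mu)\le K$,*
$$
\|g\|_\infty\le C'\|g\|_{L^2(\mu)}^{\vartheta}\|g\|^{1-\vartheta}.
$$

*Proof.* The data processing inequality gives $\mathrm{Ent}(\mu)\ge\mu(E)\log(1/\omega(E))-\log2$. Hence
$$
\mu(E)\ge\tfrac12\quad\Longrightarrow\quad\omega(E)\ge\tfrac14e^{-2\mathrm{Ent}(\mu)}. \tag{13}
$$
By Markov's inequality, this applies to $E=\{g^2\le2\|g\|^2_{L^2(\mu)}\}$.

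We use the following propagation of smallness theorem (Vessella, 1999; Apraiz et al., 2014). Let $g$ be analytic on a Euclidean ball $B_{2R}$, with $|\partial^\beta g|\le M|\beta|!(\varrho R)^{-|\beta|}$ for all $\beta$, where $0<\varrho\le1$. Let $E'\subset B_{R/2}$ have relative measure at least $a>0$. Then
$$
\sup_{B_R}|g|\le N\big(\sup_{E'}|g|\big)^{\vartheta}M^{1-\vartheta},
$$
where $N$ and $\vartheta\in(0,1)$ depend only on $\varrho$, $a$ and the dimension.

Cover $X$ by the inner balls $B_{R/2}$ of finitely many analytic charts. In each chart,
$$
|\partial^\beta g(x)|^2\le\|g\|^2\,\partial_x^\beta\partial_{x'}^\beta k(x,x')\big|_{x'=x}.
$$
Analyticity of $k$ therefore gives the required derivative bounds with $M=C\|g\|$. One inner ball contains a fixed fraction of $E$, and we apply the theorem there. We then apply it along chains of overlapping inner balls, taking each overlap as $E'$. Since $X$ is connected, finitely many applications cover the sphere. ∎

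**Lemma 9 (Trapping regions).** *For each $\delta>0$ there is $b>0$ with the following property. If $f\in\mathcal B$ and $\mathrm{gap}(f)\ge\delta$, there is an open set $\Omega$ with $\omega(\Omega)\ge b$ such that every $g\in\mathcal B$ with $\|g-f\|_\infty\le b$ satisfies*
$$
S_g(\Omega)\subset\Omega,\qquad(g-f^\star)^2\ge b\ \text{ on }\Omega.
$$

*Proof.* Fix $f$. By Sard's theorem, $U_f$ has a regular value $v\in(\max h+\delta/2,\max U_f)$. Put $\Omega=\{U_f>v\}$. For some $0<\beta\le\min(1,\delta/4)$, we have $|\nabla U_f|\ge\beta$ on $\{v\le U_f\le v+\beta\}$.

If $g\in\mathcal B$ is uniformly close to $f$, then $\|U_g-U_f\|_{C^1}\le\beta$. By (11), $S_g$ does not decrease $U_f$ on $\{v<U_f\le v+\beta\}$, and decreases it by at most $\beta/2$ elsewhere. Thus $S_g(\Omega)\subset\Omega$. Also $U_g-h\ge\delta/4$ on $\Omega$, so $(g-f^\star)^2\ge c\delta$ there by (5).

This gives a set $\Omega$ that serves a whole ball around $f$. Cover the compact set $\{f\in\mathcal B:\mathrm{gap}(f)\ge\delta\}$ by finitely many of these balls with halved radii, and take $b$ to be the smallest of the resulting constants. ∎

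### A.3 Proofs in Section 2.2

**Proof of Theorem 3(a).** Suppose $f_t\to f$ uniformly and $\mathrm{gap}(f)>0$. Take $\Omega$ from Lemma 9. It is invariant from some time $t_0$ on. Diffeomorphisms preserve full support, so $\mu_{t_0}(\Omega)>0$. Hence $L_t\ge b\,\mu_{t_0}(\Omega)$ for all $t\ge t_0$, contradicting Lemma 6.

Now let $h$ be Morse. Its critical set $Z$ is finite, and $\mathrm{dist}(x,Z)\le C|\nabla h(x)|$. Among the uniform limit points of $(r_t)$, choose $g$ with the fewest zeros in $Z$, and call this set of zeros $Z_0$. Choose $\delta>0$ with $|g|\ge2\delta$ on $Z\setminus Z_0$. Let $N=\{r:\|r-g\|_\infty\le\delta\}$, and let $P$ be the orthogonal projection of $\mathcal H$ onto $\{k_\zeta:\zeta\in Z_0\}^\perp$.

Suppose $r_t\in N$, and let $\zeta$ be a critical point nearest to $x$.

- If $\zeta\in Z_0$, then $\|Pk_x\|\le\|k_x-k_\zeta\|\le C|\nabla h(x)|$.
- Otherwise $\delta\le|r_t(\zeta)|\le|r_t(x)|+C|\nabla h(x)|$, while $\|Pk_x\|\le C$.

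In both cases $\|Pk_x\|\le C_\delta(|r_t(x)|+|\nabla h(x)|)$. By (4) and Lemma 6,
$$
\sum_{t:\,r_t\in N}\|P(r_{t+1}-r_t)\|\le C_\delta\,\eta\sum_t(L_t+I_t)<\infty.
$$
By the minimality of $Z_0$, every limit point in $N$ vanishes on $Z_0$. Since $(I-P)r$ is a linear function of $r|_{Z_0}$, we get $(I-P)r_t\to0$ along the times when $r_t\in N$.

Consequently, $\|r_t-r_s\|\to0$ as $s\to\infty$, uniformly over intervals $[s,t]$ spent in $N$. Choose $s$ large with $\|r_s-g\|_\infty\le\delta/3$. Since the increments tend to zero, the sequence never leaves $N$ after time $s$. It is therefore Cauchy in $\mathcal H$. ∎

**Proof of Theorem 3(b).** Here $c'>0$ denotes constants independent of $T$. Divide time into blocks of length $\tau=\lceil T^{5/12}\rceil$. Call a block *bad* if it contains a time $s<T$ with $\mathrm{gap}(f_s)\ge\delta$. For such an $s$, take $b$ and $\Omega$ from Lemma 9, and put $\Lambda=\sum_{t=s}^{s+\tau}L_t$.

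Suppose first that $\|f_t-f_s\|_\infty>b$ for some $t\in[s,s+\tau]$. Lemma 6 and Cauchy–Schwarz give $b\le C\eta\sqrt{\tau\Lambda}$, so $\Lambda\ge c'/\tau$.

Otherwise $\Omega$ is invariant throughout the window, and
$$
\mu_{t+1}(\Omega)\ge(1-\varepsilon_t)\mu_t(\Omega)+\varepsilon_tb.
$$
For $j\le\tau$ we have $j\varepsilon_{2T}\le1$, and therefore
$$
\mu_{s+j}(\Omega)\ge b\big(1-e^{-j\varepsilon_{2T}}\big)\ge\tfrac12bj\varepsilon_{2T}.
$$
Since $L_t\ge b\,\mu_t(\Omega)$ in the window, $\Lambda\ge c'\tau^2T^{-5/4}$.

In either case $\Lambda\ge c'T^{-5/12}$. Choose one window for each bad block. Every time belongs to at most two chosen windows, and $\sum L_t<\infty$. There are thus $O(T^{5/12})$ bad blocks, containing $O(T^{5/6})$ rounds. ∎

**Proof of Theorem 4(a).** The function $f^\star$ has a zero, so $\max h=\log2=u(0,x)$ for all $x$. If $zf^\star(x)<0$, strict convexity gives $u(z,x)>u(0,x)$. Hence every minimax $f$ satisfies $ff^\star\ge0$. If also $f\not\equiv0$, analyticity gives $ff^\star>0$ almost everywhere.

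The measure $\mu_1$ has full support, so either $r_1=0$ or $L_1>0$. By (10), $\|r_2\|<\|f^\star\|$. All iterates from time $2$ on lie in $\mathcal B'=\{f:\|f-f^\star\|\le\|r_2\|\}$, which is uniformly compact and excludes $0$.

If $g_n\in\mathcal B'$ and $\mathrm{gap}(g_n)\to0$, every limit point of $(g_n)$ is minimax and nonzero. Dominated convergence then gives $\omega(g_nf^\star\le0)\to0$. So for each $\delta$ there is $\delta'>0$ such that, on $\mathcal B'$, $\mathrm{gap}(f)<\delta'$ implies $\omega(ff^\star\le0)<\delta$. Now apply Theorem 3(b). ∎

**Proof of Theorem 4(b).** Put
$$
e_t=\theta_t-\theta^\star,\qquad\bar\theta=\theta^\star/|\theta^\star|,\qquad s(x)=\langle\bar\theta,x\rangle,\qquad\alpha_t=\langle e_t,\bar\theta\rangle.
$$
Then $|\nabla h|$ is comparable to $|s|\sqrt{1-s^2}$. Its zeros are the equator $\{s=0\}$ and the poles $\pm\bar\theta$. The poles are nondegenerate minima of $h$.

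*Step 1: $|e_t|$ and $\alpha_t$ converge.* The first sequence is monotone by (10). For the second, $|\alpha_{t+1}-\alpha_t|\le C\eta\int|r_t||s|\,d\mu_t$.

Suppose $|\alpha_t|\ge\delta$. Then $|r_t|\ge\delta/2$ within distance $\delta/(2B)$ of the poles, and $|s|\le C_\delta|\nabla h|$ elsewhere. Thus $|\alpha_{t+1}-\alpha_t|\le C_\delta\eta(L_t+I_t)$, which is summable. Since all increments tend to zero, $\alpha_t$ crosses each nondegenerate closed interval avoiding $0$ only finitely often. It therefore converges.

*Step 2: almost every particle approaches the equator.* Let $x_{t+1}=S_{\theta_t}(x_t)$. Since $\sum(L_t+I_t)<\infty$, for $\mu_0$-almost every $x_0$ we have $r_t(x_t)\to0$ and $\nabla h(x_t)\to0$. For such a trajectory $|x_{t+1}-x_t|\to0$, so either $s(x_t)\to0$ or $x_t$ converges to a pole.

Suppose $\nabla U_{\theta^\circ}(x^\circ)=0$, and $(\theta,x)$ is within $\epsilon$ of $(\theta^\circ,x^\circ)$. For $x'\in X$ and $w=x'-x$, smoothness gives
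$$
S_\theta(x')-S_\theta(x)=\big(I+\gamma\nabla^2U_{\theta^\circ}(x^\circ)\big)w+O\big((\epsilon+|w|)|w|\big). \tag{14}
$$
Here the Hessian is extended by zero in the normal direction. The normal component of $w$ has the same order as the error term.

Suppose two distinct trajectories of the above kind converge to the same pole $x^\circ$. Then $\alpha_t\to0$. Apply (14) with $\theta^\circ=\theta_t-\alpha_t\bar\theta$, whose residual vanishes at the poles. By (6), the Hessian is at least $\nabla^2h\succeq cI$ on the tangent space. The distance between the trajectories, which is nonzero by injectivity, eventually grows geometrically. This is impossible, so at most one such trajectory converges to each pole.

*Step 3: the equator cannot be unstable.* We use a time-dependent form of the cone argument behind saddle avoidance (compare Lee et al., 2016). At a point where $s=0$ and $\langle e,x\rangle=0$, the gradient of $U$ vanishes, and its Hessian is
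$$
A(e)=\tfrac14\big(ee^\top-\theta^\star\theta^{\star\top}\big).
$$
This matrix has at most one positive eigenvalue. The top eigenvalue $a_t$ of $A(e_t)$ is a continuous function of $(|e_t|,\alpha_t)$, so $a_t\to a$ for some $a$.

Suppose $a>0$. Since $e_{t+1}-e_t\to0$ and the top eigenvalue is eventually isolated, we can choose unit top eigenvectors $v_t$ with $|v_{t+1}-v_t|\to0$. Fix $\epsilon$ small, and then $t_0$ large. Let $E$ be the set of positions at time $t_0$ whose trajectories satisfy $|s(x_t)|,|r_t(x_t)|\le\epsilon$ for all $t\ge t_0$. Step 2 gives $\mu_{t_0}(E)>0$, and so $\omega(E)>0$.

Along these trajectories,
$$
|\langle v_t,x_t\rangle|=|\langle v_t,A(e_t)x_t\rangle|/a_t\le C\epsilon/a.
$$
Moreover, (14) holds at $(\theta_t,x_t)$ with the matrix $A(e_t)$. To see this, project $x_t$ onto the equator and then project $e_t$ orthogonally to the resulting point. Each projection moves the pair by $O(\epsilon)$.

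Take a Lebesgue density point $x_{t_0}$ of $E$. Since $v_{t_0}$ is nearly tangent there, some other point $x'_{t_0}\in E$ has $x'_{t_0}-x_{t_0}$ within angle $\pi/4$ of $v_{t_0}$. Let $\xi_t$ and $\chi_t$ be the lengths of the components of $x'_t-x_t$ parallel and orthogonal to $v_t$. Thus $\xi_{t_0}>0$ and $\chi_{t_0}\le\xi_{t_0}$.

Whenever $\chi_t\le\xi_t$, we have $|x_t'-x_t|\le2\xi_t\le C\epsilon/a$. Also $a_t\ge a/2$, and $I+\gamma A(e_t)$ has norm at most one on $v_t^\perp$. For $\epsilon$ small and $t_0$ large, the errors from (14) and from the rotation of $v_t$ total at most $\gamma a\xi_t/8$. Hence
$$
\xi_{t+1}\ge(1+3\gamma a/8)\,\xi_t,\qquad\chi_{t+1}\le(1+\gamma a/8)\,\xi_t.
$$
The inequality $\chi_t\le\xi_t$ therefore persists, and $\xi_t\to\infty$. This is impossible on the sphere, so $a\le0$.

*Step 4: the limit.* Every limit point $e$ of $(e_t)$ satisfies $ee^\top\preceq\theta^\star\theta^{\star\top}$. It is thus a multiple of $\theta^\star$ of length at most $|\theta^\star|$. Since $\alpha_t$ converges, $\theta_t\to\lambda\theta^\star$ with $|\lambda-1|\le1$. If $e_0\neq0$, then $L_0>0$, and (10) gives $|\lambda-1||\theta^\star|<|e_0|$. If $e_0=0$, then $\lambda=1$. This proves the strict bounds.

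Finally, take $\theta_0=\theta^\star/2$ and $\mu_0$ uniform on $\{|s|\le1/2\}$. By symmetry $\theta_t=\lambda_t\theta^\star$, and the mean value theorem gives
$$
1-\lambda_{t+1}=(1-\lambda_t)(1-\eta\beta_t),\qquad0\le\beta_t\le\tfrac14\int s^2d\mu_t.
$$
Hence $\lambda_t\in[1/2,1)$. As a function of $z=f^\star(x)$, the loss $U_t$ has derivative $\lambda_t[\sigma(\lambda_tz)-\sigma(z)-z\sigma'(z)]$, whose sign is opposite to that of $z$. Each particle therefore moves toward the equator, by at most $C\gamma|s|$, and stays in $\{|s|\le1/2\}$. On this band $s^2\le C|\nabla h|^2$, so $\sum\beta_t<\infty$ by (4). It follows that $\lambda<1$. ∎

**Proof of Theorem 5.** (a) One round of (1) is continuous in $(f,\mu)$, for the norm topology on $\mathcal B$ and weak convergence of measures. The empirical measures converge weakly almost surely, so $f_T^{(n)}\to f_T$ for every fixed $T$. By (10),
$$
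\limsup_n\lim_t\|f_t^{(n)}-f^\star\|\le\|f_T-f^\star\|.
$$
Let $T\to\infty$ and apply Theorem 1.

(b) Stop the process when it first leaves $\mathcal B$. Before that time, the learner's increment has the same conditional mean as in (1). Its squared $\mathcal H_1$ norm has conditional mean at most $C\eta_t^2$. Writing $\mathbb E_t$ for expectation given the past, the proofs of Lemma 6 and Theorem 1 give
$$
\mathbb E_t\|r_{t+1}\|^2\le\|r_t\|^2-c\eta_tL_t+C\eta_t^2,\qquad\mathbb E_t\mathcal L_{t+1}\le\mathcal L_t+C\gamma_t\eta_t.
$$
The stopped process $\|r_t\|^2+C\sum_{j\ge t}\eta_j^2$ is a nonnegative supermartingale. By the maximal inequality, the probability of ever stopping is at most $B^{-2}(\|r_0\|^2+C\sum\eta_t^2)$.

We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le V_t-A_t+b_t$ and $\sum b_t<\infty$, then almost surely $V_t$ converges and $\sum A_t<\infty$. Apply it to both stopped processes. Almost surely on the event of never stopping, $\mathcal L_t$ is bounded, $\|r_t\|$ converges, and $\sum\eta_tL_t<\infty$.

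Since $\sum\eta_t=\infty$, we have $L_t\to0$ along a subsequence. Lemma 8 and the compact embedding $\mathcal H_1\subset\mathcal H$ give $\|r_t\|\to0$ along that subsequence. As $\|r_t\|$ converges, its limit is zero. ∎
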